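\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}_{2}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\EE}{\mathbf{E}}
\begin{document}

\title{Consistency of Random Sparse Equations over $\F$\\ on a Given Hypergraph is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a system of polynomial equations in $n$ variables over the binary field, where the variable sets are the edges of a given hypergraph and the polynomials are uniformly random and independent. We show that the hypergraph alone can encode an NP-complete problem. For every $\varepsilon>0$ and edges of size at most $(1+\varepsilon)\log_2\log_2 n$, it is NP-hard to distinguish hypergraphs with inconsistency probability at most $1/n$ from those with inconsistency probability $1-2^{-\Omega(n)}$. The bound on the edge size is optimal up to the factor $1+\varepsilon$. For every $A>1$, the logarithm of the consistency probability is NP-hard to approximate within the factor $A$ already for edges of a bounded size depending on $A$. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm decides semirandom 3-SAT (given triples, uniformly random signs) with probability $2/3$ on every hypergraph. The proofs amplify a small oscillation which appears because subcubes have sizes that are powers of two.
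\end{abstract}

\section{Introduction}

Throughout, $X$ is a set of $n$ variables over $\F$, and $X_1,\ldots,X_m$ are non-empty subsets of $X$, not necessarily distinct. They are the edges of a hypergraph $\X$ with vertex set $X$. Polynomials over $\F$ are identified with the functions they define.

\subsection{Problem}

Horak and Semaev \cite{HS} consider the system
\begin{equation}
f_1(X_1)=0,\ \ldots,\ f_m(X_m)=0 \label{system}
\end{equation}
and call it \emph{randomly generated} when $\X$ is fixed and the $f_i$ are independent uniformly random polynomials. It is $k$-\emph{sparse} if no edge has more than $k$ vertices. We keep their notation $q(\X)$ for the probability that \eqref{system} is consistent, and $p(\X)=1-q(\X)$ for the inconsistency probability. They show that $p(\X)$ is sensitive to the structure of $\X$, bound it in general, and determine it exactly or asymptotically for several families.

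This raises two questions. Is there an efficiently checkable property of $\X$ that tells whether \eqref{system} is likely to be consistent? Does the randomness of the polynomials make \eqref{system} easy to solve on every hypergraph?

If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we answer both questions in the negative for $k=(1+\varepsilon)\log_2\log_2 n$. Asymptotically, this is the smallest sparsity at which a randomly generated system can be consistent with probability bounded away from zero. For a large fixed $k$, where $q(\X)$ is always exponentially small, we show that the exponent is NP-hard to approximate. The statements are in Section \ref{main_results}.

\subsection{Motivation}

The study of $p(\X)$ in \cite{HS} is aimed at explaining the good performance of SAT solvers on randomly generated systems, reported in \cite{S13}. Estimates of the consistency probabilities of subsystems translate there into bounds on the average cost of solving. One would therefore like estimates that are accurate for all hypergraphs.

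The natural candidate comes from counting. A set $I$ of equations is consistent with probability at most $2^{|\bigcup_{i\in I}X_i|-|I|}$, and the best $I$ is found by a matching algorithm. One might hope that this bound, corrected for small inconsistent subsystems, gives $\log q(\X)$ up to an absolute constant factor. By Theorem \ref{T2}, no estimate computable in polynomial time does so, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Sparse equations in cryptanalysis}

In the equations of a cipher, the hypergraph is the wiring and the polynomials describe the components. Treating the components as random leads to complexity bounds that depend on the wiring only. For instance, for $k=3$, $m=n$ and any $\X$, the Gluing algorithm has average complexity at most $2^{n/5.7883+O(\log n)}$; see \cite{S14} and \cite{HST}. Our results show that wiring by itself can be a source of hardness. The hard hypergraphs are specially built and the constants are very large. We make no claim about random hypergraphs or about particular ciphers.

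\subsection{Sparse equations and semirandom $3$-SAT problem}

A \emph{semirandom} $3$-CNF formula is obtained from a given $3$-uniform hypergraph by turning each triple into a clause, with all signs uniformly random and independent. The model goes back to Feige \cite{F07}. Semirandom formulas can be refuted at essentially the densities known for fully random ones \cite{F07,AGK,GKM}. At constant density, the usual evidence of hardness is an average-case hypothesis on random $3$-SAT \cite{F02}.

Feige and Jozeph \cite{FJ} ask whether the difficulty of constraint satisfaction lies in the hypergraph or in the signs. They prove that worst-case signs on one fixed family of hypergraphs suffice for NP-hardness. Guruswami, Kothari and Manohar \cite{GKM} interpret their refutation algorithms as attributing the difficulty of worst-case instances to the signs, while Anderson, Manohar and Xu \cite{AMX} point out that algorithms for random hypergraphs suggest the opposite. Theorem \ref{T3} is the counterpart of the result of \cite{FJ}: a worst-case hypergraph with uniformly random signs suffices too. We know of no earlier proof, under a worst-case assumption, that it is hard to decide the satisfiability of semirandom $3$-CNF formulas or the consistency of randomly generated systems.

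There is no conflict with the barrier of Bogdanov and Trevisan \cite{BT} for worst-case to average-case reductions, as our distribution depends on the instance through the hypergraph.

\section{Hardness of inconsistency probability}

We first collect two tools, and then state the main results.

\subsection{Auxiliary results}

A \emph{test of density} $\mu$ on a set $Y$ of variables is a random constraint that accepts each assignment to $Y$ independently with probability $\mu$. A random equation on $Y$ is a test of density $1/2$. A test is \emph{realizable} if it is the projection to $Y$ of the solution set of a randomly generated system. The other variables of that system are called \emph{auxiliary}. They are never used elsewhere, and they are ignored when we count solutions of a collection of tests.

\begin{proposition}
\label{tests}Let $\kappa=2^{-2^{j}}$ for an integer $j\geq0$.

\begin{enumerate}
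\item Tests of density $2^{-r}(1-\kappa)^{r'}$ are realizable for all integers $r,r'\geq0$. In particular, for every $0<\mu\leq1$, some density in $[(1-\kappa)\mu,\mu]$ is realizable.

\item If a set $Z$ of new variables is added to every edge of a hypergraph, then the $2^{|Z|}$ fixations of $Z$ give independent randomly generated systems on the original hypergraph.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a random equation on $Y$ and $j$ auxiliary variables. Assignments to $Y$ extend to a root independently, each with probability $1-\kappa$. Imposing several tests on $Y$ multiplies their densities. For the second statement, different fixations of $Z$ use disjoint parts of the truth tables.
\end{proof}

For a natural number $a$, let $J$ be binomial with parameters $a$ and $1/3$, and put
\[
\phi_a(t)=\EE\left(1-\exp(-2^{J}e^{t})\right).
\]
The whole construction rests on the next lemma. The periodic fluctuation in its proof is of the kind familiar from the analysis of digital structures \cite{FGD}.

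\begin{lemma}
\label{seed}There are $a$, $t_0$ and $\omega>0$ such that
$g(u)=\ln\phi_a(t_0+\omega u)$ is strictly convex on $[-3,3]$.
\end{lemma}

\begin{proof}
The functions $\ln\phi_a$ are smooth, so it suffices to show that one of them is not concave. Suppose that all are concave, and take $a=5r$. The ratio
\[
\frac{\PP(J=j+1)}{\PP(J=j)}=\frac{5r-j}{2(j+1)}
\]
is greater than $3/4$ for $j<2r$ and smaller than $3/4$ for $j\geq2r$. Hence $\PP(J=2r+j)/\PP(J=2r)\leq(3/4)^j$ for every integer $j$, and for fixed $j$ this quotient tends to $(3/4)^j$ as $r\to\infty$. By dominated convergence,
\[
\frac{\phi_{5r}(t-2r\ln2)}{\PP(J=2r)}\ \longrightarrow\ \psi(t)=\sum_{j\in\mathbb{Z}}\left(\frac34\right)^{j}\left(1-\exp(-2^{j}e^{t})\right).
\]
So $\ln\psi$ is concave. Let $\beta=\log_2(4/3)$. As $\psi(t+\ln2)=\frac43\psi(t)$, the concave function $\ln\psi(t)-\beta t$ is periodic, and therefore constant. Thus $\int_0^{\ln2}\psi(t)e^{-\zeta t}dt=0$ for $\zeta=\beta+2\pi\sqrt{-1}/\ln2$. On the other hand, $2^{-\zeta}=3/4$, and the substitution $x=2^je^t$ in the $j$-th term gives
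\[
\int_0^{\ln2}\psi(t)e^{-\zeta t}\,dt=\int_0^\infty x^{-\zeta-1}(1-e^{-x})\,dx=\frac{\Gamma(1-\zeta)}{\zeta}.
\]
Everything converges absolutely, since $0<\beta<1$. The Gamma function has no zeros, a contradiction.
\end{proof}

\subsection{Main Results}

\label{main_results}

\begin{theorem}
\label{T1}For every $\varepsilon>0$ there are $c>0$ and a deterministic polynomial-time algorithm that maps a $3$-CNF formula $\Phi$ to a hypergraph $\X$ with $n$ vertices and $m=O(n)$ edges, each of size at most $(1+\varepsilon)\log_2\log_2n$, such that

\begin{enumerate}
\item if $\Phi$ is satisfiable, then $p(\X)\leq1/n$;

\item if $\Phi$ is unsatisfiable, then $p(\X)\geq1-2^{-cn}$. Moreover, with probability at least $1-2^{-cn}$, every assignment violates at least $cm$ equations of \eqref{system}.
\end{enumerate}
\end{theorem}

\textbf{Remark 1.} An equation in at most $k$ variables has no root with probability at least $2^{-2^k}$, see \cite{HS}. If $k\leq\log_2\log_2n-1$ and $\X$ has no isolated vertices, then $q(\X)\leq(1-n^{-1/2})^{n/k}\to0$. So the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$.

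\begin{theorem}
\label{T2}For every $A>1$ there is $k$ such that it is NP-hard to approximate $\log_2(1/q(\X))$ within the factor $A$, for hypergraphs $\X$ whose edge sizes and vertex degrees are at most $k$.
\end{theorem}

\begin{theorem}
\label{T3}There are $c>0$ and a deterministic polynomial-time algorithm that maps a $3$-CNF formula $\Phi$ to a $3$-uniform hypergraph with $n$ vertices and $m=O(n)$ distinct triples, such that the semirandom formula $\Psi$ on it has the following properties:

\begin{enumerate}
\item if $\Phi$ is satisfiable, then $\Psi$ is satisfiable with probability at least $1-1/n$;

\item if $\Phi$ is unsatisfiable, then, with probability at least $1-2^{-cn}$, every assignment falsifies at least $cm$ clauses of $\Psi$.
\end{enumerate}
\end{theorem}

In Theorems \ref{T1} and \ref{T3} the hypergraphs have no isolated vertices, and $n$ can be made larger than any given constant.

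\begin{corollary}
\label{C}Fix $\varepsilon>0$. Consider either randomly generated $(1+\varepsilon)\log_2\log_2n$-sparse systems or semirandom $3$-CNF formulas.

\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no probabilistic polynomial-time algorithm decides consistency with probability at least $2/3$ on every hypergraph. Nor does one find a solution with probability at least $2/3$ on every hypergraph whose consistency probability is at least $1-1/n$.

\item Unless $\mathrm{coNP}\subseteq\mathrm{AM}$, no sound proof system with polynomial-time verification has refutations of polynomial size with probability at least $2/3$ on every hypergraph whose consistency probability is at most $1/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $\Phi$, build the hypergraph and draw the polynomials or the signs. An algorithm as in the first statement, run on the result, decides $\Phi$ with bounded error. For the second statement, Arthur makes the draw and Merlin supplies a refutation. Merlin succeeds with probability at least $2/3$ if $\Phi$ is unsatisfiable, and at most $1/n$ otherwise.
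\end{proof}

\textbf{Remark 2.} The inclusion $\mathrm{coNP}\subseteq\mathrm{AM}$ would collapse the polynomial hierarchy \cite{BHZ}.

\section{A switch made of random equations}

The values $0$ and $1$ of a variable play the same role in a randomly generated system, so they cannot represent truth values. We represent a truth value by the choice of which of two groups of variables is left free. The following proposition provides a system that forces such a choice.

\begin{proposition}
\label{switch}For every $\eta>0$ there are arbitrarily large multiples $H$ of $10$ for which a hypergraph with the following property exists. It has two disjoint sets of $H$ vertices, the \emph{ports}. Let $R\subseteq\F^H\times\F^H$ be the projection to the ports of the solution set of the randomly generated system. With probability at least $1-\eta$,

\begin{enumerate}
\item[(S1)] $R$ contains $\{u_0\}\times\F^H$ and $\F^H\times\{v_0\}$ for some $u_0,v_0$;

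\item[(S2)] there are sets $U,V$ of size at most $2^{H/50}$ such that $u\in U$ or $v\in V$ for every $(u,v)\in R$.
\end{enumerate}
\end{proposition}

We call this hypergraph a \emph{switch}. The idea is as follows. The logarithm of the number of solutions of a subsystem is a resource that can be spent on satisfying further equations. We pass this resource along a long path of layers, in one direction or the other. In each layer the transmitted amount changes by a random step. By Lemma \ref{seed}, the mean of the step can be made slightly positive when a large amount is sent either way, and slightly negative for the amounts in between. On a long path only the two extremes survive.

\subsection{Preliminaries}

Fix $a,t_0,\omega$ and $g$ from Lemma \ref{seed}. Let $\lambda$ tend to infinity through the numbers $2^{2^j}$. All asymptotic notation in this section refers to $\lambda$. Put
\[
\kappa=\lambda^{-16},\qquad L=3\lambda^{33},\qquad B_0=\lambda^{33}+\lambda^{18},\qquad h=\omega\lambda^{16},\qquad\Delta=\lambda^{11},
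\]
\[
\theta=\frac{1-\kappa}{1+\kappa},\qquad\alpha=\ln\frac{2B_0}{L-B_0}\sim\frac32\lambda^{-15}.
\]
Proposition \ref{tests} applies to this $\kappa$. Note that
\[
h^2/L\to0,\qquad\alpha h=\Theta(\lambda),\qquad\alpha\Delta\to0.
\]

\subsection{Number of solutions of a cell}

A \emph{cell} has variables $b_1,\ldots,b_L$ and $y=(y_1,\ldots,y_{a+L})$, and the following tests:

\begin{itemize}
\item a test of density $1/2$ on each of the single variables $b_1,\ldots,b_L,y_1,\ldots,y_a$;

\item a test of density $1-\kappa$ on $(y,b_i)$, for each $i=1,\ldots,L$;

\item a test of density $\mu$ on $y$.
\end{itemize}

Write $\varrho_B=\mu(1-\kappa)^L(1+\kappa)^B$. We choose a realizable $\mu$ so that $2^L\varrho_{B_0}\to e^{t_0}$.

None of the one-variable tests rejects both values with probability $(3/4)^{L+a}$. This event is necessary for consistency, and $\PP^*,\EE^*$ denote conditioning on it. Let $B$ be the number of variables $b_i$, and $J$ the number of variables $y_1,\ldots,y_a$, whose one-variable test accepts both values. Under $\PP^*$ they are independent binomial variables with parameters $(L,1/3)$ and $(a,1/3)$.

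Given the one-variable tests, there are $2^{J+L}$ candidates for $y$. They extend to solutions independently, each with probability
\[
\mu(1-\kappa)^{L-B}(1-\kappa^2)^{B}=\varrho_B.
\]
Conditioned on being extendable, a candidate has $2^{B'}$ extensions, where $B'$ is binomial with parameters $B$ and $(1-\kappa)^2/(1-\kappa^2)=\theta$.

The \emph{level} of a consistent cell is $B-B_0$. A consistent cell with $W$ solutions is \emph{regular} if $|\log_2W-\theta B|\leq\Delta$. Let $F(x)$ be the probability under $\PP^*$ that the cell is consistent and has level at least $x$. Put $\beta_i=\PP^*(B=B_0+i)$.

\begin{lemma}
\label{cell}\ 

\begin{enumerate}
\item[(a)] We have $\beta_0\geq e^{-O(\lambda^3)}$ and, uniformly for real $|x|\leq2h$,
\[
F(x)=(1+o(1))\,\frac{\beta_0}{\alpha}\,e^{-\alpha x+g(x/h)}.
\]

\item[(b)] Under $\PP^*$, the cell is consistent but not regular with probability at most $e^{-\Omega(\lambda^5)}$.
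\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio
\[
\frac{\beta_{i+1}}{\beta_i}=\frac{L-B_0-i}{2(B_0+i+1)}
\]
is at least $e^{-\alpha}$ for $i<0$, and at most $e^{-\alpha}$ for $i\geq0$. The most likely value $L/3$ of $B$ has probability at least $1/(L+1)$. So $\beta_0\geq e^{-\alpha\lambda^{18}}/(L+1)$, which is the first claim.

For $|i|\leq3h$ the ratio equals $e^{-\alpha+O(h/L)}$. As $h^2/L\to0$, we get $\beta_i=(1+o(1))\beta_0e^{-\alpha i}$ in this range, and $\beta_i\leq2\beta_0e^{-\alpha i}$ for all $i\geq-3h$. For $|i|\leq3h$ we also have $2^L\varrho_{B_0+i}=(1+o(1))e^{t_0+\kappa i}$, where $\kappa i=\omega i/h$. Hence, given $B=B_0+i$, the cell is consistent with probability
\[
\EE^*\left(1-(1-\varrho_{B_0+i})^{2^{J+L}}\right)=(1+o(1))\,e^{g(i/h)}.
\]
Multiply by $\beta_i$ and sum over $i\geq x$. For $i\leq x+h/\sqrt\lambda$ we may replace $g(i/h)$ by $g(x/h)+o(1)$, and these terms give the stated value. The remaining terms contribute $o(\beta_0\alpha^{-1}e^{-\alpha x})$, because $\alpha h/\sqrt\lambda\to\infty$.

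(b) Let $C$ be the number of extendable candidates. Since $B_0\geq L/3$,
\[
\EE^*C\leq2^{a+L}\varrho_{B_0}\,\frac{(1+\kappa/3)^L}{(1+\kappa)^{B_0}}=O(e^{\kappa^2L/3})=O(e^{\lambda}).
\]
For an extendable candidate and any $B$, the variance of $B'$ is at most $2\kappa L=6\lambda^{17}$. By Bernstein's inequality, $|B'-\theta B|>\Delta/2$ has probability $e^{-\Omega(\lambda^5)}$. So the expected number of extendable candidates with such a deviation is $e^{-\Omega(\lambda^5)}$. Also $\PP^*(C>2^{\Delta/2})=O(e^\lambda2^{-\Delta/2})$. Outside these two events, a consistent cell satisfies $2^{\theta B-\Delta/2}\leq W\leq2^{\theta B+\Delta}$.
\end{proof}

\subsection{A path of layers}

A \emph{layer} is built from two cells on disjoint variables, the left one and the right one. We add a set $Z$ of $L$ new variables to all their equations, and impose one more test, of density $\nu$, on $Z$. Every value $z$ of $Z$ now has its own pair of cells, and all these cells are independent. Call $z$ \emph{live} if it passes the test on $Z$ and both its cells are consistent. In that case let $\ell(z)$ and $r(z)$ be the levels of its left and right cell.

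Put $\Lambda_0=2^L\nu(3/4)^{2(L+a)}$. The expected number of live $z$ with $\ell(z)\geq x$ and $r(z)\geq x'$ is
\[
\Lambda(x,x')=\Lambda_0F(x)F(x').
\]
For $\nu=1$, Lemma \ref{cell}(a) gives $\Lambda(-h,h)\geq(9/8)^Le^{-O(\lambda^3)}\to\infty$. We may therefore choose a realizable $\nu$ with $\Lambda(-h,h)\to e^{-\gamma}$, where $\gamma$ is Euler's constant. Then
\begin{equation}
\Lambda_0\leq e^{O(\lambda^3)}, \label{few}
\end{equation}
and, uniformly for $|x|,|x'|\leq2h$,
\begin{equation}
\ln\Lambda(x,x')=-\alpha(x+x')+g(x/h)+g(x'/h)-g(1)-g(-1)-\gamma+o(1). \label{intensity}
\end{equation}
Define
\[
D(u)=g(u)+g(-u)-g(1)-g(-1).
\]
This function is even and strictly convex on $[-3,3]$. Hence it increases strictly on $[0,3]$, and $D(1)=0$. Put
\[
\delta=\frac1{100},\qquad d=-\frac12D(1-\delta/2)>0,\qquad M=\lceil2\alpha h/d\rceil=O(\lambda).
\]
Take $M$ layers on disjoint variables. A \emph{route} is a sequence $z_1,\ldots,z_M$ in which $z_j$ is a live value of the $j$-th layer.

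\begin{lemma}
\label{route}With probability $1-o(1)$ both of the following hold.

\begin{enumerate}
\item[(a)] Some route satisfies $\ell(z_1)\geq-(1+\delta)h$, $r(z_M)\geq h$, and $r(z_j)+\ell(z_{j+1})\geq8\Delta$ for all $j<M$.

\item[(b)] Every route with $r(z_j)+\ell(z_{j+1})\geq-8\Delta$ for all $j<M$ satisfies $\ell(z_1)<-(1-\delta)h$ or $r(z_M)<-(1-\delta)h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_j(x)$ be the largest $r(z)$ over the live values $z$ of the $j$-th layer with $\ell(z)\geq-x$, and $-\infty$ if there is none. The random functions $T_j$ are independent, and
\[
\PP(T_j(x)<x')=\left(1-2^{-L}\Lambda(-x,x')\right)^{2^L}.
\]
Let $G(t)=\exp(-e^{-t-\gamma})$. This is the distribution function of a Gumbel variable with mean zero. If $|t|\leq2\sqrt\lambda$, then $t/\alpha=o(h)$. So \eqref{intensity} gives, uniformly for such $t$ and for $|x|\leq3h/2$,
\[
\PP\big(\alpha(T_j(x)-x)<t\big)=G\big(t-D(x/h)+o(1)\big).
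\]
Consequently, for any given $x$, the quantile coupling generates $T_j(x)$ from a variable $\xi_j$ with distribution function $G$ so that
\begin{equation}
\alpha(T_j(x)-x)=\xi_j+D(x/h)+o(1)\quad\text{whenever }|x|\leq3h/2\text{ and }|\xi_j|\leq\sqrt\lambda, \label{step}
\end{equation}
with a uniform error term.

In each part we define a sequence in which $x_j$ is a function of $T_j(x_{j-1})$. Such a sequence is a Markov chain, and to study its distribution we may generate it from independent $\xi_1,\ldots,\xi_M$ as in \eqref{step}. Recall that $M=O(\lambda)$. With probability $1-o(1)$ all $|\xi_j|\leq\sqrt\lambda$ and, by Kolmogorov's inequality, every sum of consecutive $\xi_j$ is at most $\lambda^{2/3}$ in absolute value. Assume this, and put $w=\lambda^{2/3}/\alpha=o(h)$.

(a) Let $x_0=(1+\delta)h$ and $x_j=\min(x_0,\,T_j(x_{j-1})-8\Delta)$. If $x_{j-1}\geq x_0-w$, then $D(x_{j-1}/h)\geq D(1+\delta/2)>0$. As $\alpha\Delta\to0$, relation \eqref{step} then gives
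\[
x_j\geq\min(x_0,\ x_{j-1}+\xi_j/\alpha).
\]
By induction,
\[
x_j\geq x_0+\frac1\alpha\min_{0\leq i\leq j}(\xi_{i+1}+\cdots+\xi_j)\geq x_0-w\geq h.
\]
So all $x_j\geq h$ with probability $1-o(1)$. In that case let $z_j$ attain the maximum in $T_j(x_{j-1})$. Then $\ell(z_j)\geq-x_{j-1}$ and $r(z_j)\geq x_j+8\Delta$, as required.

(b) Let $x_0=(1-\delta)h$, $x_*=-(1-\delta/2)h$, and $x_j=\max(x_*,\,T_j(x_{j-1})+8\Delta)$. If $x_{j-1}\leq x_0+w$, then $D(x_{j-1}/h)\leq-2d$, and \eqref{step} gives
\[
x_j\leq\max(x_*,\ x_{j-1}+(\xi_j-d)/\alpha).
\]
The same induction yields $x_j\leq\max(x_*,\,x_0-jd/\alpha)+w$. Since $Md/\alpha\geq2h$, we get $x_M\leq x_*+w<-(1-\delta)h$ with probability $1-o(1)$.

Now take a route as in (b) with $\ell(z_1)\geq-x_0$. If $\ell(z_j)\geq-x_{j-1}$, then $r(z_j)\leq T_j(x_{j-1})\leq x_j-8\Delta$, and for $j<M$ this implies $\ell(z_{j+1})\geq-x_j$. Hence $r(z_M)\leq x_M<-(1-\delta)h$.
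\end{proof}

\subsection{Joining the layers}

\begin{proof}[Proof of Proposition \ref{switch}]
Let $H$ be the least multiple of $10$ with $H\geq(2+\delta)h$. Put $\tau=\lfloor\theta B_0\rfloor$ and $\tau'=\tau+\lceil(1-\delta)h\rceil$. The \emph{left side} of a layer consists of $Z$ and the variables $b_i,y$ of its left cell. The right side is defined in the same way. To the $M$ layers we add two ports $u,v$ of $H$ new variables each, and the following tests:

\begin{itemize}
\item for each $j<M$, a test of density $2^{-2\tau}$ on the right side of layer $j$ together with the left side of layer $j+1$;

\item a test of density $2^{-\tau'}$ on $u$ together with the left side of layer $1$;

\item a test of density $2^{-\tau'}$ on $v$ together with the right side of layer $M$.
\end{itemize}

Live values $z,z'$ of consecutive layers are \emph{joined} if some solution of the right cell of $z$ and some solution of the left cell of $z'$ together pass the test between the layers. Similarly, a value of a port may be joined to a live value of the adjacent layer. Every cell takes part in exactly one of the new tests. Therefore $(u,v)\in R$ if and only if there is a route such that consecutive members of $u,z_1,\ldots,z_M,v$ are joined.

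By \eqref{few}, Lemma \ref{cell}(b) and Markov's inequality, with probability $1-o(1)$ the layers have at most $e^{\lambda^4}$ live values in total, and all cells of live values are regular. Condition on any such layers. A cell of level $x$ of a live value then has $W$ solutions, where
\[
|\log_2W-\tau-\theta x|\leq\Delta+1.
\]
If a test accepts on average $E$ members of a given set, then it accepts one of them with probability between $1-e^{-E}$ and $E$. We apply this five times.

\begin{enumerate}
\item For live $z,z'$ in consecutive layers with $r(z)+\ell(z')\geq8\Delta$, we have $E\geq2^{\Delta}$.

\item For such $z,z'$ with $r(z)+\ell(z')<-8\Delta$, we have $E\leq2^{-\Delta}$.

\item For live $z$ in the first layer with $\ell(z)\geq h$, and one value of $u$, we have $E\geq2^{\delta h-o(h)}$.

\item For such $z$ with $\ell(z)\geq-(1+\delta)h$, and all values of $u$ together, we have $E\geq2^{H-2h-o(h)}\geq2^{\delta h-o(h)}$.

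\item For such $z$ with $\ell(z)<-(1-\delta)h$, and one value of $u$, we have $E\leq2^{-2(1-\delta)h+o(h)}$.
\end{enumerate}

By the union bound, the following holds with probability $1-o(1)$. All pairs in case 1 are joined, and none in case 2. Each $z$ in case 3 is joined to all values of $u$, and each $z$ in case 4 to at least one. Let $U$ be the set of values of $u$ joined to some $z$ in case 5. Its expected size is at most $2^{3\delta h+o(h)}$, so $|U|\leq2^{4\delta h}\leq2^{H/50}$ with probability $1-o(1)$. The same statements hold at the port $v$, and define $V$.

Lemma \ref{route}(a) now shows that $R$ contains some $\{u_0\}\times\F^H$ with probability $1-o(1)$. The hypergraph is symmetric under the exchange of left and right, so the same is true of $\F^H\times\{v_0\}$. This is (S1). Finally, Lemma \ref{route}(b) applies to every route whose consecutive members are joined, and gives (S2). It remains to take $\lambda$ large enough.
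\end{proof}

\section{Reduction to sparse equations}

In this section we prove Theorems \ref{T2} and \ref{T1}.

\subsection{Preliminaries}

We use the following form of the PCP theorem.

\begin{theorem}[Feige \cite{F98}]
\label{pcp}There are $\varepsilon_0>0$ and a polynomial-time algorithm that maps a $3$-CNF formula $\Phi$ to a $3$-CNF formula $\Phi'$ in which each clause has three distinct variables and each variable occurs in exactly five clauses. If $\Phi$ is satisfiable, then so is $\Phi'$. Otherwise, every assignment falsifies at least an $\varepsilon_0$-fraction of the clauses of $\Phi'$.
\end{theorem}

Let $\Phi'$ have $N$ variables, and so $5N/3$ clauses. Taking disjoint copies, we may assume that $N$ exceeds any given constant. Put $c_0=\varepsilon_0/9$, and let $\eta>0$ be any constant with
\begin{equation}
2^{8/3}\eta^{c_0/2}\leq1/8. \label{eta}
\end{equation}
Fix a switch for this $\eta$, with $H$ so large that $3\cdot2^{2H/5}\exp(-2^{H/10})\leq\eta$ and $2^{-H/25}\leq\eta$. It is a finite object, independent of $\Phi$, which is built into the reduction.

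The hypergraph $\X_0$ is defined as follows. Each variable $x$ of $\Phi'$ gets its own copy of the switch, whose ports are assigned to the literals $x$ and $\bar x$. Each port is cut into five \emph{parts} of $H/5$ variables, and different occurrences of a literal are given different parts of its port. For each clause we impose a test of density $2^{-H/10}$, that is, $H/10$ equations, on the union of its three parts.

The switches and the clause tests are called \emph{units}. There are $8N/3$ units, and they partition the equations. A switch is \emph{complete} if it satisfies (S1). A clause test is \emph{complete} if any values of any two of its parts can be extended to an accepted triple. Note that a unit whose equations accept everything is complete.

\begin{lemma}
\label{base}\ 

\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, then every system on $\X_0$ in which all units are complete is consistent.

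\item[(b)] In the randomly generated system, the units are complete independently, each with probability at least $1-\eta$.

\item[(c)] If $\Phi$ is unsatisfiable, then, with probability at least $1-4^{-N}$, every assignment violates equations in at least $c_0N$ units of the randomly generated system.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an assignment satisfying $\Phi'$. By (S1), we can fix the port of each false literal so that the other port of the switch may take any value. In each clause select one true literal. Fix the non-selected parts of the ports of true literals arbitrarily, and then choose each selected part so that the test of its clause is passed. No part belongs to two clauses, so these choices do not interfere.

(b) Different units have different equations. A clause test fails to be complete with probability at most $3\cdot2^{2H/5}\exp(-2^{H/10})\leq\eta$.

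(c) Reveal the equations of the switches. Call a switch \emph{sound} if it satisfies (S2). For each sound switch fix $U$ and $V$, and call their elements \emph{poor} values of the respective ports. A clause is \emph{weak} if its three switches are sound and its test is passed by some poor values of the ports of its three literals. Given the switches, clauses are weak independently, each with probability at most $2^{3H/50-H/10}\leq\eta$. By \eqref{eta}, except with probability $2\cdot2^{5N/3}\eta^{c_0N}\leq4^{-N}$, fewer than $c_0N$ switches are not sound and fewer than $c_0N$ clauses are weak.

Assume this, and suppose that an assignment violates equations in fewer than $c_0N$ units. In a sound switch with no violated equation, some port has a poor value. Make the literal of one such port false, and set the remaining variables of $\Phi'$ arbitrarily. A false clause of $\Phi'$ is weak, or its test is violated, or one of its switches is violated or not sound. Each switch meets five clauses. Hence fewer than $11c_0N<\varepsilon_0\cdot5N/3$ clauses are false, contrary to Theorem \ref{pcp}.
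\end{proof}

\subsection{Systems with fixed sparsity}

\begin{proof}[Proof of Theorem \ref{T2}]
The edge sizes and degrees of $\X_0$ are bounded in terms of $\eta$. By Lemma \ref{base}, for satisfiable $\Phi$ we have $q(\X_0)\geq(1-\eta)^{8N/3}$, and so $\log_2(1/q(\X_0))\leq6\eta N$. For unsatisfiable $\Phi$ we have $\log_2(1/q(\X_0))\geq2N$. If $3\eta A^2<1$, an approximation within the factor $A$ separates the two cases.
\end{proof}

\subsection{Systems with slowly growing sparsity}

For a natural number $s$, divide the units into $\lceil4N/(9s)\rceil$ \emph{blocks} of at most $6s$ units each. Give every block its own set of $s$ new variables, the \emph{seed}, and add the seed to all edges of the block. Denote the resulting hypergraph by $\X_s$.\medskip

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\eta$ so small that also
\[
(1+\varepsilon/2)\log_2\left(2(1-\eta)^6\right)\geq1+\varepsilon/4,
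\]
and let $\X=\X_s$ with $s=\lceil(1+\varepsilon/2)\log_2\log_2N\rceil$. There are at most $4N/9+s\leq N$ seed variables. Thus $N\leq n=O(N)$ and $m=O(N)$. The edges have size at most $s+O(1)\leq(1+\varepsilon)\log_2\log_2n$.

Let $\Phi$ be satisfiable. By Proposition \ref{tests} and Lemma \ref{base}(b), the probability that no value of the seed makes all units of a given block complete is at most
\[
\left(1-(1-\eta)^{6s}\right)^{2^s}\leq\exp\left(-(2(1-\eta)^6)^s\right)\leq\exp\left(-(\log_2N)^{1+\varepsilon/4}\right).
\]
So, with probability at least $1-1/n$, every block has a suitable seed value, and Lemma \ref{base}(a) gives a solution.

Let $\Phi$ be unsatisfiable. Each of the at most $2^N$ fixations of all seeds gives a randomly generated system on $\X_0$. By Lemma \ref{base}(c) and the union bound, with probability at least $1-2^{-N}$ every assignment violates at least $c_0N$ equations.
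\end{proof}

\section{$3$-SAT with random signs}

In this section we prove Theorem \ref{T3}. We take $\X_s$ with a large constant $s$ and imitate its equations by clauses. As $s$ is constant, a small fraction of the blocks has no suitable seed value. These blocks are repaired by a few shared variables, too few to help in the unsatisfiable case.

\subsection{Preliminaries}

Let $w_1,\ldots,w_l$ be a list of variables with $l\geq4$, $w_1\neq w_2$ and $w_{l-1}\neq w_l$. A \emph{chain} on this list consists of the $l-2$ triples
\[
\{w_1,w_2,e_1\},\ \{e_1,w_3,e_2\},\ \ldots,\ \{e_{l-3},w_{l-1},w_l\},
\]
where $e_1,\ldots,e_{l-3}$ are new variables. This is the usual splitting of a long clause. That equal signs on a new variable switch the clause off is also used in \cite{FJ}.

\begin{lemma}
\label{chain}Fix the signs in a chain and the values of $w_1,\ldots,w_l$. Its clauses cannot all be satisfied if and only if every $e_i$ occurs with both signs and all $l$ literals on $w_1,\ldots,w_l$ are false.
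\end{lemma}

\begin{proof}
In the stated case each of the $l-3$ variables $e_i$ satisfies only one of the $l-2$ clauses. Otherwise, one clause is already true, or one $e_i$ satisfies two adjacent clauses. Each remaining clause is then satisfied by its variable $e_j$ on the side facing those clauses, and no variable is used twice.
\end{proof}

Write $[K]=\{1,\ldots,K\}$. For a map $\chi:[K]\times[Q]\to[K]$ and $I\subseteq[K]$, let $\chi(I)$ be the image of $I\times[Q]$.

\begin{lemma}
\label{expander}Fix $Q\geq3$ and let $\rho=1/(21Q^4)$. In time $2^{O(K)}$ one can find a map $\chi$ such that $|\chi(I)|\geq(Q-2)|I|$ whenever $|I|\leq\rho K$.
\end{lemma}

\begin{proof}
Choose the values of $\chi$ uniformly and independently. If a set $I$ of size $j$ violates the inequality, then $2j$ of its $jQ$ values repeat earlier ones. So the expected number of violating sets is at most
\[
\sum_{1\leq j\leq\rho K}\binom Kj\binom{jQ}{2j}\left(\frac{jQ}{K}\right)^{2j}\leq\sum_{1\leq j\leq\rho K}\left(\frac{e^3Q^4j}{4K}\right)^{j}\leq\sum_{j\geq1}4^{-j}<1.
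\]
Fix the values one at a time without increasing the conditional expectation. For each $I$, the conditional probability of a violation is computed in polynomial time by a recursion on the number of distinct values.
\end{proof}

\subsection{The hypergraph}

Fix $\eta$ satisfying \eqref{eta} and $2(1-2\eta)^6\geq3/2$. This fixes the switch. Next let $s\geq4$ be a sufficiently large constant, and finally let $N$ be large.

Let $X_i$ be an edge of $\X_0$, and let $S$ be the seed of its block. Put $l_i=|X_i|+s+3$. We replace the edge $X_i\cup S$ by
\[
n_i=\lceil2^{2l_i-3}\ln2\rceil
\]
chains. The list of each chain consists of the variables of $X_i\cup S$ and of three \emph{slots}, with seed variables in the first two and the last two places.

The slots are filled as follows. A block has $O(s)$ edges and $O(s4^s)$ chains, so it has at most $Q=2^{3s}$ slots. Let $\rho$ be as in Lemma \ref{expander}, let $K=\lceil9\rho^{-1}\log_2N\rceil$, and find $\chi$ in time $2^{O(K)}=N^{O(1)}$. Divide the blocks into \emph{groups} of $K$ blocks, the last group possibly smaller. Each group gets $K$ new \emph{spare} variables. The $j$-th slot of the $b$-th block of a group holds the spare variable number $\chi(b,j)$ of that group. Unused spare variables are discarded at the end.

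The result has $n=\Theta(N)$ vertices and $m=\Theta(N)$ distinct triples. The number of seed and spare variables is at most $(s+1)\lceil4N/(9s)\rceil+K\leq N$.

Fix an assignment $\sigma$ to the spare variables. A chain \emph{forbids} an assignment to $X_i\cup S$ if its clauses cannot be satisfied together with that assignment and $\sigma$. By Lemma \ref{chain}, a chain with random signs forbids at most one assignment, and any given one with probability $2^{3-2l_i}$. This holds even if a spare variable fills several slots, since every occurrence has its own sign. Different chains are independent.

If the seeds are fixed as well, we obtain the \emph{induced system} on $\X_0$, in which the roots of the $i$-th equation are the assignments to $X_i$ that are not forbidden. Its equations are independent. As $s\to\infty$, the size $|X_i|$ stays bounded and $n_i2^{3-2l_i}\to\ln2$. So the numbers of chains forbidding the $2^{|X_i|}$ assignments converge in distribution to independent Poisson variables with mean $\ln2$, each of which vanishes with probability $1/2$. Hence, for large $s$, every unit of the induced system is within total variation distance $\eta$ of a randomly generated one.

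\subsection{Repairing the blocks}

A block is \emph{complete under} $\sigma$ if, for some value of its seed, all its units in the induced system are complete. This depends only on the signs and the spare variables in the block. A block is \emph{robust} if it is complete under every $\sigma$ that gives the value $1$ to at most four of its spare variables.

\begin{lemma}
\label{robust}For large $s$, the blocks are robust independently, each with probability at least $1-\rho/20$.
\end{lemma}

\begin{proof}
Different blocks have independent signs. Fix a block and $\sigma$. Suppose first that the number of chains of each edge is an independent Poisson variable with mean $n_i$. Then all assignments to the edges $X_i\cup S$ are forbidden independently, with probabilities that tend to $1/2$ as $s\to\infty$. So, independently for all units and all seed values, a unit is complete with probability at least $1-2\eta$. The block fails to be complete with probability at most
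\[
\left(1-(1-2\eta)^{6s}\right)^{2^s}\leq\exp\left(-(3/2)^s\right).
\]
All the Poisson variables equal their means with probability at least $\prod_i(e\sqrt{n_i})^{-1}=2^{-O(s^2)}$, and conditioning on this event gives the actual distribution. A union bound over $\sigma$ shows that the block is not robust with probability at most
\[
(Q+1)^4\,2^{O(s^2)}\exp\left(-(3/2)^s\right).
\]
For large $s$ this is smaller than $\rho/20$, because $\rho=2^{-O(s)}$.
\end{proof}

The next proof combines a closure argument for expanders, as in \cite{AHI}, with the use of Hall's theorem for satisfiability, as in \cite{Tovey}.

\begin{lemma}
\label{repair}If at most $\rho K/3$ blocks of a group are not robust, then its spare variables have an assignment under which all its blocks are complete.
\end{lemma}

\begin{proof}
Let $I_0$ be the set of blocks that are not robust. If it is empty, take $\sigma=0$. Otherwise start with $I=I_0$, and add to $I$ one block at a time, as long as some block outside $I$ has at least five of its spare variables in $\chi(I)$. After $t$ additions,
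\[
|\chi(I)|\leq Q|I|-5t.
\]
For $t=|I_0|$ we would have $|I|=2t\leq\rho K$ and $|\chi(I)|<(Q-2)|I|$, contrary to Lemma \ref{expander}. So the process stops with $|I|\leq\rho K$.

Consider any $j$ chains of blocks in $I$, and let $I'\subseteq I$ be the set of their blocks. These chains occupy $3j$ of the $Q|I'|$ positions in $I'\times[Q]$. Hence the number of distinct spare variables in them is at least
\[
(Q-2)|I'|-(Q|I'|-3j)=3j-2|I'|\geq j.
\]
By Hall's theorem, the chains of the blocks in $I$ can be matched to distinct spare variables occurring in them. Give each matched variable a value that makes a literal in its chain true, and set the other spare variables to $0$.

By Lemma \ref{chain}, the chains of the blocks in $I$ now forbid nothing, so these blocks are complete. Any other block is robust and has at most four spare variables equal to $1$, so it is complete too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
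Let $\Phi$ be satisfiable, and put $t=\lceil\rho K/3\rceil$. By Lemma \ref{robust}, a group has at least $t$ blocks that are not robust with probability at most
\[
\binom Kt\left(\frac{\rho}{20}\right)^t\leq\left(\frac{3e}{20}\right)^t\leq2^{-t}\leq N^{-3}.
\]
So Lemma \ref{repair} applies to all groups with probability at least $1-N^{-2}\geq1-1/n$. We then fix the spare variables and the seeds so that all units of the induced system are complete. This system has a solution by Lemma \ref{base}(a). No chain forbids it, so it extends to an assignment satisfying $\Psi$.

Let $\Phi$ be unsatisfiable, and fix the seed and spare variables. Couple the induced system with a randomly generated system on $\X_0$ so that the units differ independently, each with probability at most $\eta$. By \eqref{eta}, at least $c_0N/2$ units differ with probability at most $2^{8N/3}\eta^{c_0N/2}\leq4^{-N}$. Thus, by Lemma \ref{base}(c), with probability at least $1-2\cdot4^{-N}$ every assignment violates at least $c_0N/2$ equations of the induced system. Each violated equation forces a false clause in one of its own chains. There are at most $2^N$ fixations of the seed and spare variables. Therefore, with probability at least $1-2^{1-N}$, every assignment falsifies at least $c_0N/2$ clauses of $\Psi$. Since $n$ and $m$ are $O(N)$, the theorem follows.
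\end{proof}

The sparsity $k$ in Theorem \ref{T2} is very large, and we have not estimated it. Whether $\log q(\X)$ has a polynomial-time approximation scheme for $k=3$ or $k=4$, the values of most interest in \cite{HS}, is not decided by our method.

\end{document}
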